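\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Linear Horizon for Real-time Recurrent Learning (RTRL) in Noisy Recurrent Neural Networks with Arbitrary Weights}
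\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) differentiates a recurrent neural network (RNN) through its entire past, whereas truncated backpropagation through time (TBPTT) stops after $h$ steps. RTRL is known to converge for strongly contractive networks, but these forget so quickly that truncation loses little. We study what happens without contraction, for the standard RNN with $N$ sigmoid units and Gaussian noise in its pre-activations. For every weight matrix and every data sequence, we prove that the part of the gradient which RTRL adds to TBPTT has signal-to-noise ratio at most $e^{-ch/N}$. Here $1/c$ is polynomial in the norm of the weight matrix and the inverse noise level, and the scale $N$ is optimal up to logarithms. For mixing Markov data, we then prove that RTRL almost surely does not converge to a fully connected network at which a certain moment Lyapunov exponent is positive. It follows that, whenever RTRL converges to a fully connected network, its gradients eventually agree, up to any inverse power of the time $t$, with gradients truncated after $O(N\log t)$ steps. With learning rates $t^{-1/p}$, $p>1$, the limit has forgetting time $O(N)$, although networks of the same size can remember for exponentially many steps. We illustrate the gap on a latching task.
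\end{abstract}

\section{Introduction}

There are two classical ways to differentiate a recurrent neural network along a data stream. Truncated backpropagation through time \cite{WP} applies the chain rule to the last $h$ steps only. Real-time recurrent learning \cite{RF,WZ} carries the derivative of the hidden layer forward in time and discards nothing. For a dense network with $N$ units, RTRL needs order $N^3$ memory and $N^4$ operations per step, and much work has gone into cheaper unbiased approximations \cite{TO,Benzing}. The reason for paying this price is the expectation that the untruncated gradient lets the network learn dependencies which are too long for truncation.

Lam, Sirignano and Spiliopoulos \cite{LSS} proved that RTRL drives the gradient of the long-run loss to zero from any initialization, for sigmoid networks whose weights are constrained to make the hidden layer a strong contraction. Mass\'e and Ollivier \cite{MO} proved local convergence when products of Jacobians contract along the optimal trajectory. In both settings the forward derivative forgets at a geometric rate, and then a slowly growing truncation is also accurate; see \cite[Theorem 3.14]{MO} and \cite{Aicher}. This leaves open the case for which RTRL is intended. Can RTRL converge to a network with a long memory? Does the part of the gradient that truncation discards carry a usable signal?

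In this paper we show that, for the standard sigmoid RNN with noise, both answers are negative beyond a horizon of order $N$. The network is
\[
S_{t+1}=\sigma(WS_t+AX_t+b+\nu\xi_{t+1}),
\]
where $X_t$ is the input and $\xi_t$ is Gaussian white noise. Let $G_t$ be the RTRL gradient and $G_t^h$ its truncation after $h$ steps. Our first result implies that, for any fixed parameters,
\begin{equation}\label{eq:intro}
\big|\E[G_t-G_t^h]\big|^2\le e^{-ch/N}\,\E|G_t-G_t^h|^2 ,
\end{equation}
where $c>0$ depends only on $\nu$ and $\|W\|$. No stability is assumed. The weights may be trained, orthogonal, tuned to criticality or chaotic. A stronger form of \eqref{eq:intro} says that, at lags $h\gg N$, the Jacobian product either explodes in mean or vanishes in probability.

Our second result is a necessary condition for the convergence of RTRL, in terms of a moment Lyapunov exponent whose order is set by the learning rate. Together, the two results show that RTRL can converge to a fully connected network only if truncation after $O(N\log t)$ steps reproduces its gradients. For learning rates $t^{-1/p}$ with $p>1$, the limit must also have forgetting time $O(N)$. On a latching task which networks of bounded norm solve for exponentially long holding times, we deduce that such limits perform at chance level once the holding time is much larger than $N^2$, unless their weights are very large or some are exponentially small.

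That gradients in RNNs tend to vanish or explode has been understood since \cite{Hochreiter,BSF}. The known arguments treat particular regimes: small weights \cite{Pascanu}, trajectories near a stable attractor \cite{BSF}, or chaotic dynamics \cite{Mikhaeil,Metz}. They leave room for weights chosen to keep the Jacobian products neutral, which is the aim of \cite{Arjovsky,Engelken}. The closest quantitative result is that of Hanin and Nica \cite{HN}, who showed that gradients in deep ReLU networks are approximately log-normal, with log-variance proportional to depth over width. Their weights are random and independent across layers, so their theorem describes initialization. Assaraf, Jourdain, Leli\`evre and Roux \cite{AJLR} study the integrability of forward derivatives of gradient diffusions. Livi \cite{Livi} derives a window of learnable lags from a given decay profile and a heavy-tailed model of the gradient noise. Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{AFGQ} obtain Lyapunov gaps for products of arbitrary matrices with independent noise added to every entry. As far as we know, neither a horizon valid for all weights nor a necessary condition for the convergence of RTRL has been proved before.

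The idea behind \eqref{eq:intro} is as follows. The gradient at lag $h$ is a function of $Nh$ gains, namely the values of $\sigma'$ along the trajectory. Multiplying all of them by $1+\delta$ multiplies the gradient by $(1+\delta)^h$, but should barely change their law if $Nh\delta^2\ll1$. So the logarithm of the gradient should fluctuate by at least $\sqrt{h/N}$. Spreading a deformation over many sites is the idea of Mermin and Wagner \cite{MW}, and Schenker \cite{Schenker} used fluctuations of this kind to obtain decay of fractional moments for random band matrices. Two obstacles arise here. The gains are strongly dependent, since the noise which changes one gain also changes the later trajectory. Moreover $\sigma'$ has a maximum, so the gains cannot actually be dilated. We remove the dependence by splitting the noise and conditioning, and we replace the dilation by an approximate one whose error is controlled by Khinchine's inequality.

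Section \ref{S:model} gives the model and states the main theorems. Section \ref{S:fluct} proves the fluctuation inequality. Section \ref{S:apriori} contains a-priori bounds on the forward derivatives, which Section \ref{S:conv} applies to RTRL as $t\to\infty$. Section \ref{S:examples} treats the latching task and shows that the horizon is optimal up to logarithms. A one-dimensional calculation is deferred to Appendix \ref{S:app}.

\section{RNN Model Architecture and Assumptions}\label{S:model}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|F\|_p=(\E|F|^p)^{1/p}$. Superscripts denote coordinates. Positive constants $c,C$ may change from line to line.

\subsection{Data generation}

\begin{assumption}\label{A:data}
The inputs and targets are $X_t=x(U_t)\in\R^d$ and $Y_t=y(U_t)\in\R$, where $x,y$ are bounded measurable functions and $(U_t)$ is a Markov chain on a Polish space with kernel $\wp$. There are an integer $n\ge3$, a number $\varepsilon\in(0,1]$ and a probability measure $\pi$ such that
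\begin{equation}\label{eq:mix}
\varepsilon\,\pi\le\wp^n(u,\cdot)\le\varepsilon^{-1}\pi\qquad\text{for all }u.
\end{equation}
\end{assumption}

The bounds \eqref{eq:mix} then hold for all higher powers of $\wp$. The assumption covers bounded i.i.d.\ data, and hidden Markov models with bounded emissions and a finite irreducible aperiodic chain. It is not needed for Theorem \ref{T:horizon}.

\subsection{Recurrent Neural Network}

Let $\sigma(z)=(1+e^{-z})^{-1}$. Networks with $\tanh$ units reduce to this case by an affine change of variables. Let $\nu>0$, and let $\xi_t$ be i.i.d.\ standard Gaussian vectors in $\R^N$, independent of the data. The network with parameters $\theta=(W,A,b,B,B_0)$ and initial state $S_0\in[0,1]^N$ is
\begin{equation}\label{eq:rnn}
z_{t+1}=WS_t+AX_t+b+\nu\xi_{t+1},\qquad S_{t+1}=\sigma(z_{t+1}),\qquad \hat Y_t=\la B,S_t\ra+B_0 .
\end{equation}
This is the architecture of \cite{LSS} with unconstrained weights, a bias, and $N$ additional white input channels whose weights are not trained. Under Assumption \ref{A:data}, the chain $(S_t,U_t)$ satisfies Doeblin's condition for every $\theta$. The loss $L(\theta)$ is the stationary value of $\frac12\E(\hat Y_t-Y_t)^2$.

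The gains and the Jacobian products are
\[
D_t=\operatorname{diag}(\sigma'(z_t)),\qquad \Pi_h=WD_h\,WD_{h-1}\cdots WD_1 .
\]
For $p>0$ put $a_h(p)=\sup_{s,u}\E_{s,u}\|\Pi_h\|^p$, where $(s,u)$ is the initial value of $(S_t,U_t)$, and $a_0(p)=1$. This sequence is submultiplicative by the Markov property. Hence the \emph{moment Lyapunov exponent} \cite{Arnold}
\[
\Lambda_\theta(p)=\lim_{h\to\infty}\frac1h\log a_h(p)\in[-\infty,\infty)
\]
exists. Contractive networks have $\Lambda_\theta(p)<0$ for all $p$.

\begin{definition}[Forgetting time]
Let $\mathcal L_h(s)$ be the conditional law of $S_h$ given the data, when $S_0=s$. Put
\[
\beta_\theta(h)=\sup_{s,s',u}\E_u\,d_{TV}\big(\mathcal L_h(s),\mathcal L_h(s')\big),\qquad
\frac1{\mem(\theta)}=-\limsup_{h\to\infty}\frac1h\log\beta_\theta(h).
\]
\end{definition}

We call $\theta$ \emph{fully connected} if $B\neq0$ and $w_\theta:=\min(1,\min_{i,j}|W^{ij}|)>0$. This excludes only finitely many proper subspaces. For $R\ge1$, let $\Theta_R$ be the set of parameters with $\|W\|\le R$ and $\sup_u|Ax(u)+b|\le R\sqrt N$. Finally, with a sufficiently large universal constant $C_0$, set
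\begin{equation}\label{eq:H}
\Gamma=1+\frac{1+R}{\nu},\qquad H_0=C_0\,\Gamma^{4}N,\qquad H=C_0\,\Gamma^{20}N .
\end{equation}
We have not tried to optimize the powers of $\Gamma$.

\subsection{Online Forward SGD}

RTRL runs \eqref{eq:rnn} with the current parameters $\theta_t$. Let $M_t$ and $\partial_\theta\hat Y_t$ be the derivatives in $\theta$ of $WS_t+AX_t+b$ and of $\hat Y_t$, with $S_t$ held fixed. Both are bounded. Starting from deterministic values, the algorithm is
\begin{equation}\label{eq:rtrl}
\begin{aligned}
V_t&=W_t\tilde S_t+M_t, &\qquad \tilde S_{t+1}&=D_{t+1}V_t,\\
G_t&=(\hat Y_t-Y_t)\big(B_t^\top\tilde S_t+\partial_\theta\hat Y_t\big), & \theta_{t+1}&=\theta_t-\alpha_tG_t^\top .
\end{aligned}
\end{equation}
For $1\le h<t$, let $G_t^h$ be the value of $G_t$ obtained, along the same states and parameters, when $\tilde S_{t-h}$ is replaced by zero. For constant parameters this is the TBPTT gradient. We have
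\begin{equation}\label{eq:tail}
G_t-G_t^h=(\hat Y_t-Y_t)B_t^\top D_t\,(W_{t-1}D_{t-1})\cdots(W_{t-h}D_{t-h})\,V_{t-h-1}.
\end{equation}

\begin{assumption}\label{A:rate}
The learning rates are deterministic, positive and non-increasing, and $p\in[1,2]$ is such that $\sum_t\alpha_t^p=\infty$.
\end{assumption}

Every monotone Robbins--Monro sequence qualifies with $p=1$, and $\alpha_t\propto (t+1)^{-1/p}$ qualifies with that $p$. If the assumption holds for some $p$, then it holds for $p=1$.

\subsection{Main results}

\begin{theorem}[Gradient horizon]\label{T:horizon}
Fix any $\theta$ with $\|W\|\le R$, and any data sequence independent of the noise. For $k\ge0$ and $h\ge1$ let
\[
F=P\,(WD_{k+h})\cdots(WD_{k+1})\,Q,
\]
where $P,Q$ are bounded random matrices determined by the data and by the $z_t$ with $t\notin\{k+1,\dots,k+h\}$. Then
\begin{align}
|\E F|^2&\le e^{-h/H_0}\,\E|F|^2,\label{eq:snr}\\
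\|F\|_{1/2}&\le e^{-h/H}\,\|F\|_1,\label{eq:half}\\
\|F\|_1&\le e^{-(1-1/p)h/H}\,\|F\|_p\qquad(p\ge1).\label{eq:p}
\end{align}
\end{theorem}

By \eqref{eq:tail}, for fixed $\theta$ and bounded data the theorem applies to $F=G_t-G_t^h$. If this correction has a nonzero mean, \eqref{eq:snr} says that it must be averaged over at least $e^{h/H_0}-1$ independent sequences before its variance falls below its squared mean. Conditionally unbiased randomizations of $G_t$, such as those of \cite{TO,Benzing}, only increase the variance. Inequality \eqref{eq:half} gives
\[
\PP\big(|F|>e^{-h/(2H)}\,\E|F|\big)\le e^{-h/(4H)} .
\]
So the gradient at lag $h\gg H$ either has an exponentially large first moment or is exponentially small with high probability.

\begin{theorem}[Necessary condition for convergence]\label{T:necessary}
Let Assumptions \ref{A:data} and \ref{A:rate} hold. Almost surely, $\theta_t$ does not converge to any fully connected $\theta$ with $\Lambda_\theta(p)>0$.
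\end{theorem}

\begin{theorem}[Limits of RTRL]\label{T:limits}
Let Assumptions \ref{A:data} and \ref{A:rate} hold, and fix $R\ge1$ and $k>0$. Almost surely, if $\theta_t$ converges to a fully connected $\theta_\infty$ with $\|W_\infty\|\le R$, then:
\begin{enumerate}
\item $|G_t-G_t^{h_t}|\le t^{-k}$ for all large $t$, where $h_t=\lceil(2k+8)H\log t\rceil$;
\item $\mem(\theta_\infty)\le\dfrac{p}{p-1}\,H$, provided that $p>1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
Noise is essential. With $\nu=0$ and a constant input the Jacobian products are deterministic, and Theorem \ref{T:horizon} fails. The proof also uses that every path through time crosses a sigmoid at each step. It does not apply to linear, leaky or gated recurrences, such as those for which RTRL has recently been successful \cite{Zucchet,Irie}. Theorems \ref{T:necessary} and \ref{T:limits} concern limits of the unclipped algorithm \eqref{eq:rtrl}. They do not prevent it from spending long periods near a network with a long memory. Finally, the obstruction is specific to differentiating along the trajectory, and says nothing against likelihood-ratio estimators \cite{BB}.
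\end{remark}

\section{Fluctuations of the Jacobian Products}\label{S:fluct}

In this section we prove Theorem \ref{T:horizon}. All constants $c,C$ are universal. We call $\{k+1,\dots,k+h\}$ the window.

\subsection{Decoupling the gains}

\begin{definition}
Let $0<\ell\le1$. A real random variable is \emph{flat at scale $\ell$} if it is supported on an interval of length $\ell$ that does not contain $0$ in its interior, and has a density there proportional to $e^{-\Phi}$, with $\Phi\in C^1$ and $|\Phi'|\le1/\ell$.
\end{definition}

\begin{lemma}\label{L:decouple}
On a suitable probability space there is a $\sigma$-field $\cO$, containing the data and all $z_t$ outside the window, with the following property. Given $\cO$, the $Nh$ variables $z_t^i$ in the window are independent, and $z_t^i$ is flat at an $\cO$-measurable scale $\ell_t^i$. Moreover,
\begin{equation}\label{eq:scale}
1/\ell_t^i\le4\Gamma\,(1+|\zeta_t^i|+|g_t^i|),
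\end{equation}
where the $\zeta_t^i,g_t^i$ are i.i.d.\ standard normal variables.
\end{lemma}

\begin{proof}
Let $\kappa=1/\Gamma$. The matrix $\Sigma=(\nu^2-\kappa^2)I-\kappa^2WW^\top$ is positive semidefinite. Take $\zeta_t,g_t\sim\mathcal N(0,I)$ and $\eta_t\sim\mathcal N(0,\Sigma)$, independent of each other and of the data. We may realize the noise as $\nu\xi_{t+1}=\kappa Wg_t+\eta_{t+1}+\kappa\zeta_{t+1}$. Then \eqref{eq:rnn} reads
\[
o_t=S_t+\kappa g_t,\qquad \mu_{t+1}=Wo_t+AX_t+b+\eta_{t+1},\qquad z_{t+1}=\mu_{t+1}+\kappa\zeta_{t+1}.
\]
Each unit now has a private input noise and a private output noise. Given the data, the sequence $\cdots\to\mu_t\to z_t\to o_t\to\mu_{t+1}\to\cdots$ is a Markov chain, and the two transitions adjacent to $z_t$ act coordinate by coordinate. Condition on the data, on all $\mu_t,o_t$, and on the $z_t$ outside the window. The remaining $z_t^i$ are then independent, with densities proportional to $e^{-\Phi}$, where
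\[
\Phi(x)=\frac{(x-\mu_t^i)^2+(\sigma(x)-o_t^i)^2}{2\kappa^2}.
\]

Call a half-open dyadic interval $I$ admissible if $|I|\le1$ and $|I|\sup_I|\Phi'|\le1$. The maximal admissible intervals partition $\R$, and none contains $0$ in its interior. For each $(t,i)$ in the window, condition further on the maximal admissible interval containing $z_t^i$, and let $\ell=\ell_t^i$ be its length. This defines $\cO$. Independence is preserved, and $z_t^i$ becomes flat at scale $\ell$.

If $\ell=1$, then \eqref{eq:scale} is clear. Otherwise the parent interval is not admissible. Write $s=|\zeta_t^i|+|g_t^i|$. On the parent interval $|x-z_t^i|\le2\ell$, so $|\Phi'(x)|\le(\kappa s+4\ell)/\kappa^2$. Hence $1<2s(\ell/\kappa)+8(\ell/\kappa)^2$, which forces $\ell/\kappa\ge1/(4(1+s))$.
\end{proof}

\subsection{An inequality for one time step}

The next lemma provides an approximate infinitesimal dilation of one gain. An exact dilation would have $\hat D=D$. The proof is in Appendix \ref{S:app}.

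\begin{lemma}\label{L:dilation}
Let $z$ be flat at scale $\ell$. Put $D=\sigma'(z)$ and $\gamma=\E|D-D'|$, where $D'$ is an independent copy of $D$. Then $\gamma\ge c\ell^2\,\E D$ and $\gamma^2/2\le\Var D\le C\gamma^2$. There are functions $\hat D$ and $\Xi$ of $z$ such that
\[
\E\hat D=\E D,\qquad\|\hat D-D\|_2\le\gamma/8,\qquad\E\,\Xi=0,\qquad|\Xi|\le C\ell^{-10},
\]
and $\E[\Xi f(D)]=\E[\hat Df'(D)]$ for every Lipschitz function $f$.
\end{lemma}

\begin{lemma}\label{L:onestep}
Let $z^1,\dots,z^N$ be independent and flat at scales $\ell_1,\dots,\ell_N$, and let $D$ be the vector with entries $D^i=\sigma'(z^i)$.
\begin{enumerate}
\item If $\Psi=\sum_iw_iD^i$ for fixed vectors $w_i$ in a Euclidean space, then
\[
\E|\Psi|^2\ge\Big(1+\frac{c}{\sum_i\ell_i^{-4}}\Big)|\E\Psi|^2 .
\]
\item If $\Psi=\int|\la w,D\ra|\,\omega(dw)$ for a measure $\omega$ on $\R^N$ with finite first moment, then
\[
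\E\sqrt\Psi\le\Big(1-\frac{c}{\sum_i\ell_i^{-20}}\Big)\sqrt{\E\Psi}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, Lemma \ref{L:dilation} and the Cauchy--Schwarz inequality give
\[
\E|\Psi|^2-|\E\Psi|^2=\sum_i|w_i|^2\Var D^i\ge c\sum_i\ell_i^4\,|w_i\,\E D^i|^2\ge\frac{c\,|\E\Psi|^2}{\sum_i\ell_i^{-4}} .
\]

For part 2, take $\gamma_i,\hat D^i,\Xi_i$ from Lemma \ref{L:dilation} and put $\Xi=\sum_i\Xi_i$. Fix $w\in\R^N$ and let $s(w)=(\sum_iw_i^2\gamma_i^2)^{1/2}$. Let $\epsilon_i$ be independent random signs. By symmetrization, Jensen's inequality, and Khinchine's inequality $\E|\sum_i\epsilon_ix_i|\ge|x|/\sqrt3$,
\begin{equation}\label{eq:khin}
\E|\la w,D\ra|\ge\frac12\E\Big|\sum_i\epsilon_iw_i|D^i-(D^i)'|\Big|\ge\frac12\E\Big|\sum_i\epsilon_iw_i\gamma_i\Big|\ge\frac{s(w)}4 .
\end{equation}
The variables $\hat D^i-D^i$ are independent and centered, so $\E|\la w,\hat D-D\ra|\le s(w)/8$. Applying the identity of Lemma \ref{L:dilation} in each coordinate, we obtain
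\begin{equation}\label{eq:test}
\E\big[\Xi\,|\la w,D\ra|\big]=\E\big[\la w,\hat D\ra\sgn\la w,D\ra\big]\ge\E|\la w,D\ra|-\frac{s(w)}8\ge\frac12\E|\la w,D\ra| .
\end{equation}
Also, by \eqref{eq:khin},
\begin{equation}\label{eq:l2l1}
\|\la w,D\ra\|_2\le|\E\la w,D\ra|+Cs(w)\le C\,\E|\la w,D\ra| .
\end{equation}

The variable $\Xi$ does not depend on $w$, so we can integrate these bounds against $\omega$. We may assume that $\E\Psi=1$. Then \eqref{eq:test} gives $\E[\Xi\Psi]\ge1/2$, and \eqref{eq:l2l1} with Minkowski's inequality gives $\|\Psi\|_2\le C$. Since the $\Xi_i$ are independent and centered, $\|\Xi\|_4^2\le C\sum_i\ell_i^{-20}$. By H\"older's inequality,
\[
\frac12\le\E[\Xi(\Psi-1)]\le\|\Xi\|_4\,\|\sqrt\Psi+1\|_4\,\|\sqrt\Psi-1\|_2\le C\Big(\sum_i\ell_i^{-20}\Big)^{1/2}\|\sqrt\Psi-1\|_2 .
\]
The claim follows because $\|\sqrt\Psi-1\|_2^2=2-2\,\E\sqrt\Psi$.
\end{proof}

\subsection{Proof of Theorem \ref{T:horizon}}

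Given $\cO$, the matrices $P,Q$ are fixed, the gains in the window are independent, and $F$ is linear in each $D_t$ separately. For $k\le t\le k+h$, let $\cO_t$ be generated by $\cO$ and $z_{k+1},\dots,z_t$.

Put $\Psi_t=\E[\,|F|\mid\cO_t]$. A Euclidean norm is a constant multiple of the average of the absolute values of Gaussian linear forms. Hence, given $\cO_{t-1}$, the variable $\Psi_t$ has the form required in Lemma \ref{L:onestep}(2). The measure $\omega$ accounts for this Gaussian average and for the later gains in the window. With $K_t=\sum_i(\ell_t^i)^{-20}$ we get
\[
\E\big[\sqrt{\Psi_t}\mid\cO_{t-1}\big]\le e^{-c/K_t}\sqrt{\Psi_{t-1}} .
\]
The $K_t$ are $\cO$-measurable, so we can iterate over the window:
\[
\E\big[|F|^{1/2}\mid\cO\big]\le\exp\Big(-c\sum_t1/K_t\Big)\,\E\big[|F|\mid\cO\big]^{1/2}.
\]
Taking expectations and using the Cauchy--Schwarz inequality yields
\[
\|F\|_{1/2}\le\E\Big[\exp\Big(-2c\sum_t1/K_t\Big)\Big]\,\|F\|_1 .
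\]
By \eqref{eq:scale}, $K_t\le\bar K_t:=(4\Gamma)^{20}\sum_i(1+|\zeta_t^i|+|g_t^i|)^{20}$. The $\bar K_t$ are i.i.d.\ with mean $C\Gamma^{20}N$, and each is at most twice its mean with probability at least $1/2$. Therefore $\E e^{-2c/\bar K_t}\le e^{-1/H}$ if $C_0$ is large enough. This proves \eqref{eq:half}.

Next apply Lemma \ref{L:onestep}(1) to the martingale $\E[F\mid\cO_t]$. With $K_t'=\sum_i(\ell_t^i)^{-4}$, this gives
\[
\big|\E[F\mid\cO]\big|\le\exp\Big(-c\sum_t1/K_t'\Big)\,\E\big[|F|^2\mid\cO\big]^{1/2}.
\]
The same final steps prove \eqref{eq:snr}.

Finally, H\"older's inequality gives $\|F\|_1\le\|F\|_{1/2}^{\vartheta}\|F\|_p^{1-\vartheta}$, where $\vartheta/(1-\vartheta)=1-1/p$. Substituting \eqref{eq:half} proves \eqref{eq:p}. \qed

\begin{remark}
The proof is unchanged if $W$ depends on $t$ and on the data, with $\|W\|\le R$ throughout. It also only needs the noise covariance to be at least $\nu^2I$. So the bounds on $\Pi_h$ hold for a network without internal noise whose inputs carry white Gaussian measurement noise, provided that $A$ has rank $N$.
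\end{remark}

\begin{corollary}\label{C:memory}
If $\|W\|\le R$, then $\Lambda_\theta(1/2)\le\frac12\Lambda_\theta(1)-\frac1{2H}$, and for $p\ge1$,
\begin{equation}\label{eq:beta}
\beta_\theta(h+1)\le\frac{RN}{\nu}\,e^{-(1-1/p)h/H}\,a_h(p)^{1/p}.
\end{equation}
In particular, if $p>1$ and $\Lambda_\theta(p)\le0$, then $\mem(\theta)\le\frac p{p-1}H$.
\end{corollary}

\begin{proof}
We have $\|\Pi_h\|\le|\Pi_h|\le\sqrt N\|\Pi_h\|$, so the first claim follows from \eqref{eq:half}. For \eqref{eq:beta}, run two copies of the network from $s$ and $s'$ for $h$ steps, with the same data and noise. The conditional laws of $z_{h+1}$ are Gaussian, at total variation distance at most $|WS_h-WS_h'|/\nu$. The derivative of $WS_h$ with respect to $S_0$ is $\Pi_hW$. Integrating along the segment from $s$ to $s'$ gives $\beta_\theta(h+1)\le\nu^{-1}R\sqrt N\,a_h(1)$. Now apply \eqref{eq:p}.
\end{proof}

Thus any stability hypothesis that bounds a moment of order $p>1$ of the Jacobian products already restricts the network to a forgetting time of order $N$.

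\section{A-priori Bounds for the Forward Derivatives}\label{S:apriori}

The quantity $a_h(p)$ refers to the most unstable initial state and direction. We now show that, in a fully connected network, the same growth occurs from every state and in every direction. Fix $p\in[1,2]$ and a fully connected $\theta\in\Theta_R$, and write $a_h=a_h(p)$. Assumption \ref{A:data} is in force, and constants depend only on $R,\nu,n$. Let $e_1$ be the first coordinate vector.

\begin{lemma}\label{L:growth}
There is a constant $C_1$ such that $\delta_\theta:=\varepsilon^2w_\theta^{2n}e^{-C_1N}$ is at most $R^{-2n}$ and has the following property. Let $\lambda\in\{0,1\}$ and $v_0\in\R^N$, and set $v_t=WD_tv_{t-1}+\lambda e_1$. If $m>n$ and $a_m\ge a_{m-n-1}$, then for all $s,u$,
\[
\E_{s,u}|v_m|^p\ge\delta_\theta\,a_m\,(|v_0|+\lambda)^p .
\]
\end{lemma}

\begin{proof}
Let $\varpi=\mathcal N(0,\nu^2I/2)$. Given the data and the earlier noise, $z_t$ has law $\mathcal N(\mu,\nu^2I)$ with $|\mu|\le2R\sqrt N$. The density of this law with respect to $\varpi$ is
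\[
\varphi(z)=2^{-N/2}\exp\Big(\frac{|z|^2}{\nu^2}-\frac{|z-\mu|^2}{2\nu^2}\Big).
\]
It satisfies $\varphi\ge e^{-CN}$ and $\int\varphi^{3/2}d\varpi\le e^{CN}$. Define
\[
Q=WD_m\cdots WD_{n+1}W,\qquad f(z,u)=\E\big[\|Q\|^p\mid z_{n+1}=z,\ U_{n+1}=u\big],
\]
and $\bar f=\iint f\,d\varpi\,d\pi$. Note that $f\le R^4a_{m-n-1}\le R^4a_m$.

We first bound $\bar f$ from below. Since $\|\Pi_m\|\le R^n\|Q\|$, H\"older's inequality and \eqref{eq:mix} give
\[
a_m\le C\sup_{s,u}\E_{s,u}f(z_{n+1},U_{n+1})\le e^{CN}\Big(\varepsilon^{-1}\iint f^3\,d\varpi\,d\pi\Big)^{1/3}\le e^{CN}\big(\varepsilon^{-1}a_m^2\bar f\big)^{1/3}.
\]
Hence
\begin{equation}\label{eq:fbar}
\bar f\ge\varepsilon e^{-CN}a_m .
\end{equation}

Given the data, the law of $(z_1,\dots,z_{n+1})$ is at least $e^{-CN}$ times the product of the uniform law on $[0,1]^{Nn}$ and $\varpi$. Let $\E'$ denote expectation when these variables have this product law, and the later $z_t$ follow \eqref{eq:rnn}. Then
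\begin{equation}\label{eq:change}
\E_{s,u}|v_m|^p\ge e^{-CN}\,\E'|v_m|^p,\qquad\E'\|Q\|^p\ge\varepsilon\bar f .
\end{equation}

Under $\E'$, condition on $z_{n+1},\dots,z_m$. Then $v_m$ equals $QD_nv_{n-1}$ plus a fixed vector. Choose unit vectors $e,e'$ with $Q^\top e'=\|Q\|e$. The variable
\[
\la e',v_m\ra=\|Q\|\,e^\top D_nv_{n-1}+\text{const}
\]
is a polynomial in the $Nn$ i.i.d.\ gains $D_t^i$, $t\le n$, and it is affine in each of them. The monomial $D_n^{i_n}\cdots D_1^{i_1}$ has coefficient $\|Q\|e^{i_n}W^{i_ni_{n-1}}\cdots W^{i_2i_1}v_0^{i_1}$. As $n\ge3$, the monomial $D_n^iD_{n-1}^1$ has coefficient $\lambda\|Q\|e^iW^{i1}$. So the absolute values of the coefficients sum to at least $\|Q\|w_\theta^n(|v_0|+\lambda)$.

A single gain $D$ is not constant, so $\E'|x+yD|\ge c(|x|+|y|)$ for all real $x,y$. By induction on the number of variables, the mean absolute value of our polynomial is at least $c^{Nn}$ times the sum of the absolute values of its coefficients. Jensen's inequality now gives
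\[
\E'|v_m|^p\ge e^{-CN}w_\theta^{2n}(|v_0|+\lambda)^p\,\E'\|Q\|^p .
\]
Combining this with \eqref{eq:fbar} and \eqref{eq:change} proves the lemma.
\end{proof}

\begin{corollary}\label{C:dichotomy}
\begin{enumerate}
\item If $\Lambda_\theta(p)\le0$, then $a_m\le1/\delta_\theta$ for all $m$.
\item If $\Lambda_\theta(p)>0$, there is an $m$ such that, for $\lambda=1$ and all $s,u,v_0$, we have $\|v_m\|_p\ge4(1+|v_0|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K\ge1$, and suppose that $m$ is the least index with $a_m>K/\delta_\theta$. Since $a_j\le R^{2n}\le1/\delta_\theta$ for $j\le n$, we have $m>n$ and $a_m\ge a_{m-n-1}$. So Lemma \ref{L:growth} applies to this $m$.

If such an $m$ exists for $K=1$, the lemma with $\lambda=0$ and the Markov property give $\E|\Pi_{jm}v_0|^p\ge(\delta_\theta a_m)^j|v_0|^p$ for all $j$. Then $\Lambda_\theta(p)>0$, which proves part 1. In part 2 the sequence $a_m$ is unbounded, and we take $K=4^p$.
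\end{proof}

\section{Convergence as $t\to\infty$}\label{S:conv}

We now let the parameters evolve. For fixed parameters, the link between moment growth and heavy tails of a random affine recursion goes back to Kesten \cite{Kesten}. Here the recursion feeds back into its own coefficients, so we use a hitting time estimate which tolerates adapted perturbations. Let $\cF_t$ be generated by the data and the noise up to time $t$. Constants in this section may depend on the model and on a reference parameter $\theta^*$.

\subsection{Localization}

Fix $\theta^*$, $\delta\in(0,1]$ and $t_0$, and consider the event
\[
\cE=\{|\theta_t-\theta^*|\le\delta\text{ for all }t\ge t_0\}.
\]
The \emph{localized process} follows \eqref{eq:rnn} and \eqref{eq:rtrl} until the first $t\ge t_0$ with $|\theta_t-\theta^*|>\delta$. From that time on it uses $\theta^*$ in place of $\theta_t$. It agrees with RTRL on $\cE$. For $t\ge t_0$ its parameter is adapted and within $\delta$ of $\theta^*$.

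Fix $m$ and $t\ge t_0$. Run a second copy from time $t$ with the constant parameter $\theta^*$, using the same $S_t$, $V_t$, data and noise, and mark its variables with a star. The functions $\sigma,\sigma'$ are bounded and Lipschitz. So an induction over the $m$ steps gives a constant $C_m\ge1$, independent of $t$ and $\delta$, such that
\begin{equation}\label{eq:compareP}
\big\|(W_{t+m}D_{t+m})\cdots(W_{t+1}D_{t+1})-(W^*D^*_{t+m})\cdots(W^*D^*_{t+1})\big\|\le C_m\delta .
\end{equation}
Let $v_t$ be the column of $V_t$ that corresponds to the bias $b^1$. It satisfies $v_t=W_tD_tv_{t-1}+e_1$. In the same way,
\begin{equation}\label{eq:comparev}
|v_{t+m}-v^*_{t+m}|\le C_m\delta(1+|v_t|),\qquad1+|v_{t+m}|\le C_m(1+|v_t|).
\end{equation}

\subsection{Proof of Theorem \ref{T:necessary}}

Let $\theta^*$ be fully connected with $\Lambda_{\theta^*}(p)>0$. The next two lemmas concern the localized process, for sufficiently small $\delta$ and any $t_0$.

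\begin{lemma}\label{L:hit}
There are $q\in(0,p)$ and $C$ with the following property. For all $t\ge t_0$ and $K\ge1$, the conditional expectation given $\cF_t$ of the waiting time, from $t$, until $|v|\ge K$ is at most $CK^q$.
\end{lemma}

\begin{proof}
Take $m$ from Corollary \ref{C:dichotomy}(2), let $\delta\le1/C_m$, and put $r_j=1+|v_{t+jm}|$. By \eqref{eq:comparev},
\[
\E[(r_{j+1}/r_j)^p\mid\cF_{t+jm}]\ge3,\qquad r_{j+1}/r_j\le C_m .
\]
Choose $q\in(0,p)$ with $C_m^{p-q}\le3/2$. Then $\E[r_{j+1}^q\mid\cF_{t+jm}]\ge2r_j^q\ge r_j^q+1$, so $r_j^q-j$ is a submartingale. Let $j^*$ be the first $j$ with $r_j\ge K+1$. Either $j^*=0$, or $r_j\le C_m(K+1)$ for all $j\le j^*$. Optional stopping gives $\E[j^*\mid\cF_t]\le(C_m(K+1))^q$.
\end{proof}

\begin{lemma}\label{L:kick}
There are $c_1,K_0>0$ such that, for $t\ge t_0$, on the event $\{|v_t|\ge K_0\}$,
\[
\PP\big(|G_{t+2}|\ge c_1|v_t|\;\big|\;\cF_t\big)\ge c_1 .
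\]
\end{lemma}

\begin{proof}
The $b^1$ component of $G_{t+2}$ is
\[
(\hat Y_{t+2}-Y_{t+2})\,B_{t+2}^\top D_{t+2}(W_{t+1}D_{t+1}v_t+e_1).
\]
After division by $|v_t|$, it is within $C(\delta+1/|v_t|)$ of $\phi(z_{t+1},z_{t+2};Y_{t+2},v_t/|v_t|)$, where
\[
\phi(z,z';y,e)=\big(\la B^*,\sigma(z')\ra+B_0^*-y\big)\sum_{i,j}B^{*i}\,\sigma'(z'^i)\,W^{*ij}\,\sigma'(z^j)\,e^j .
\]
Fix $y$ and a unit vector $e$. Since $\theta^*$ is fully connected, both factors are nonzero real-analytic functions of $(z,z')$. So $\int_{[0,1]^{2N}}|\phi|\,dz\,dz'>0$. By compactness, this integral is bounded below uniformly in $e$ and in bounded $y$. As $\phi$ is bounded, $|\phi|\ge c$ on a subset of the cube of measure at least $c$.

Given $\cF_t$ and the data, the density of $(z_{t+1},z_{t+2})$ is bounded below on the cube, uniformly in $\delta\le1$. It remains to choose $\delta$ small and $K_0$ large.
\end{proof}

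Fix $q'\in(q,p)$. Since $\sum_t\alpha_t^p=\infty$, there are infinitely many $T$ with $\alpha_T\ge T^{-1/q'}$. For such a $T$, sufficiently large, put $K=3\delta T^{1/q'}/c_1$. Then $K^q=o(T)$.

Condition on $\cF_{\lceil T/2\rceil}$. By Lemma \ref{L:hit} and Markov's inequality, with probability at least $1/2$ there is a first $t\in[\lceil T/2\rceil,T-2]$ with $|v_t|\ge K$. By Lemma \ref{L:kick} and the monotonicity of the learning rates, with further probability at least $c_1$ we then have $\alpha_{t+2}|G_{t+2}|\ge3\delta$. This cannot happen on $\cE$, where every update after $t_0$ has length at most $2\delta$. Therefore
\[
\PP(\cE\mid\cF_{\lceil T/2\rceil})\le1-c_1/2
\]
for infinitely many $T$. L\'evy's zero--one law gives $\PP(\cE)=0$.

We have shown that each fully connected $\theta^*$ with $\Lambda_{\theta^*}(p)>0$ is the center of an open ball in which, almost surely, $\theta_t$ does not eventually remain. Countably many of these balls cover all such parameters. \qed

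\subsection{Proof of Theorem \ref{T:limits}}

By Theorem \ref{T:necessary}, almost surely any fully connected limit satisfies $\Lambda_{\theta_\infty}(p)\le0$ and $\Lambda_{\theta_\infty}(1)\le0$. Part 2 now follows from Corollary \ref{C:memory}.

For part 1, fix $\theta^*$ with $\|W^*\|\le R$ and $\Lambda_{\theta^*}(1)\le0$. By Corollary \ref{C:memory}, $\Lambda_{\theta^*}(1/2)\le-1/(2H)$. So we can choose $m$, and then $\delta$, such that
\[
a_m(1/2)+\sqrt{C_m\delta}\le e^{-m/(4H)} .
\]
Consider the localized process. Splitting a product into blocks of length $m$ and using \eqref{eq:compareP}, we get for $t\ge t_0$
\begin{equation}\label{eq:decay}
\E\Big[\big\|(W_{t+h}D_{t+h})\cdots(W_{t+1}D_{t+1})\big\|^{1/2}\;\Big|\;\cF_t\Big]\le Ce^{-h/(4H)} .
\end{equation}
Unroll the recursion $V_t=W_tD_tV_{t-1}+M_t$ back to time $t_0$. The matrices $M_t$ and $V_{t_0}$ are bounded and the square root is subadditive, so \eqref{eq:decay} gives $\sup_t\E|V_t|^{1/2}<\infty$. By \eqref{eq:tail} and \eqref{eq:decay}, $\E|G_t-G_t^h|^{1/2}\le Ce^{-h/(4H)}$ whenever $t-h>t_0$. Hence, for large $t$,
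\[
\PP\big(|G_t-G_t^{h_t}|>t^{-k}\big)\le Ct^{k/2}e^{-h_t/(4H)}\le Ct^{-2}.
\]
By the Borel--Cantelli lemma, part 1 holds almost surely on $\cE$, for every $t_0$. Countably many of the open balls $\{|\theta-\theta^*|<\delta\}$ cover all the parameters $\theta^*$ under consideration, which completes the proof. \qed

\section{Examples}\label{S:examples}

\subsection{A latching task}

We consider a streaming version of the latching problem of Bengio, Simard and Frasconi \cite{BSF}. Fix a mean holding time $\tau\ge2$. At each step, with probability $1/\tau$, a fresh uniform sign is drawn and both $X_t$ and $Y_t$ are set to it. We call this a pulse. Otherwise $X_t=0$ and $Y_t=Y_{t-1}$. The network must report the last pulse, and the best constant prediction has loss $1/2$.

\begin{theorem}\label{T:latch}
Let Assumption \ref{A:rate} hold with $p>1$, and let $R$ be large enough in terms of $\nu$. There are $c,C>0$, depending only on $\nu,R,p$, such that for all $N$ and $\tau$:
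\begin{enumerate}
\item some fully connected $\theta\in\Theta_R$ has $L(\theta)\le0.005+2/\tau+2\tau e^{-cN}$;
\item almost surely, if RTRL converges to a fully connected $\theta\in\Theta_R$, then
\[
L(\theta)\ge\frac12-\frac{CN\big(N+\log(\tau/w_\theta)\big)}{\tau}.
\]
\end{enumerate}
\end{theorem}

For example, let $\tau=N^3$ with $N$ large. Then a loss below $0.01$ is attainable in $\Theta_R$. But every fully connected limit of RTRL in $\Theta_R$ with $w_\theta\ge e^{-N}$ has loss at least $1/2-O(1/N)$, whatever the initialization.

\begin{proof}
For part 1, choose $r>0$ with $\E\,\sigma(0.45r+\nu\xi_1^1)\ge0.99$. Let $\bar S_t$ be the average of the coordinates of $S_t$, and take
\[
z_{t+1}=r\big(\bar S_t-\tfrac12+X_t\big)\one+\nu\xi_{t+1},\qquad\hat Y_t=2\bar S_t-1 .
\]
This network is fully connected and lies in $\Theta_R$ for $R\ge2r$. Suppose that $X_t=1$, or that $X_t=0$ and $\bar S_t\ge0.95$. By Hoeffding's inequality, $\bar S_{t+1}\ge0.95$ except with probability $e^{-cN}$. The symmetric statement holds for the other sign. In stationarity, the time since the last pulse has mean at most $\tau$. So $|\hat Y_t-Y_t|\le0.1$ except with probability $1/\tau+\tau e^{-cN}$, and always $|\hat Y_t-Y_t|\le2$.

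For part 2, let $U_t=(X_t,Y_t)$ and let $\pi$ be its stationary law. The density of $\wp^2(u,\cdot)$ with respect to $\pi$ lies in $[1/\tau,2]$. So Assumption \ref{A:data} holds with $n=3$ and $\varepsilon=1/\tau$. By Theorem \ref{T:necessary}, the limit satisfies $\Lambda_\theta(p)\le0$. Corollary \ref{C:dichotomy}(1) and \eqref{eq:beta} then give $\beta_\theta(h)\le1/\tau$ for some $h\le CN(N+\log(\tau/w_\theta))$.

Run the network $\theta$ in stationarity. Let $\mathcal Z$ be the event that $X_0=\dots=X_h=0$, so that $\PP(\mathcal Z)=(1-1/\tau)^{h+1}$. By the definition of $\beta_\theta$, the laws of $S_h$ under zero input, from any two initial states, are at total variation distance at most $\beta_\theta(h)/\PP(\mathcal Z)$. Given $\mathcal Z$, the sign $Y_h=Y_0$ is uniform, and the two laws of $S_h$ given $Y_h=\pm1$ are mixtures of these zero-input laws. They therefore share mass at least $1-\beta_\theta(h)/\PP(\mathcal Z)$. Since $(\hat y-1)^2+(\hat y+1)^2\ge2$ for all $\hat y$,
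\[
2L(\theta)\ge\PP(\mathcal Z)-\beta_\theta(h)\ge1-\frac{h+2}{\tau}.\qedhere
\]
\end{proof}

\subsection{Optimality of the horizon}

The last example is a line attractor, in the spirit of \cite{Seung}. That noise limits the lifetime of such attractors to a time of order $N$ was observed in \cite{BF}.

\begin{proposition}\label{P:sharp}
Let $\nu=1$. For large $N$ there is a network with $\|W\|\le4\log N$ such that
\[
\Lambda_\theta(2)<0,\qquad\Lambda_\theta(1)\ge-\frac{C\log N}N,\qquad\mem(\theta)\ge\frac{cN}{\log N},
\]
with universal constants $c,C$.
\end{proposition}

Inequality \eqref{eq:p} implies $\Lambda_\theta(1)\le\frac12\Lambda_\theta(2)-\frac1{2H}$. So for this network, neither \eqref{eq:half}--\eqref{eq:p} nor Corollary \ref{C:memory} can hold with $H=o(N/\log N)$, while \eqref{eq:H} gives $H=O(N\log^{20}N)$.

\begin{proof}
Let $\Delta=4\log N/N$ and $w=(1-K\Delta)\Delta$, where $K\ge2$ is a universal constant fixed below. Take $A=0$, $W=w\one\one^\top$ and $b^i=u_i-wN/2$, with $u_i=\Delta(i-\frac{N+1}2)$. The scalar $x_t=w\sum_i(S_t^i-\frac12)$ satisfies
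\[
x_{t+1}=w\sum_i\Big(\sigma(x_t+u_i+\xi_{t+1}^i)-\frac12\Big),\qquad J_{t+1}:=\frac{\partial x_{t+1}}{\partial x_t}=w\sum_iD_{t+1}^i>0 .
\]
Since $WD_tW=J_tW$, the exponents $\Lambda_\theta(p)$ are those of the scalar product $J_1\cdots J_h$.

Let $x_0=x$. The function $f(y)=\E\,\sigma'(y+\xi_1^1)$ is a probability density with $\int|f'|\le1/2$ and $f(y)\le Ce^{-|y|}$. Comparing $\E J_1=w\sum_if(x+u_i)$ with an integral gives
\[
\E J_1\le r:=1-(K-1)\Delta\quad\text{for all }x,\qquad\E J_1\ge1-(K+1)\Delta\quad\text{for }|x|\le1 .
\]
Both $\Var J_1$ and, by the Gaussian Poincar\'e inequality, $\Var x_1$ are at most $w^2\sum_i\E(D_1^i)^2\le\Delta/4$. Hence $\E J_1^2\le r^2+\Delta/4<1$ for all $x$, and $\Lambda_\theta(2)<0$.

Now let $|x|\le1$. By symmetry $\E x_1=0$ when $x=0$, so $|\E x_1|\le r|x|$. The variable $x_1$ is a sum of independent terms bounded by $\Delta$, so its fourth central moment is at most $C\Delta^2$. Thus $\Var(x_1^2)\le C\Delta$ and $|\operatorname{Cov}(J_1,x_1^2)|\le C\Delta$, with $C$ independent of $K$. With $\psi(x)=(1-x^2)_+$ we obtain
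\[
\E[J_1\psi(x_1)]\ge\E J_1\Big(r^2\psi(x)+1-r^2-\frac\Delta4\Big)-C\Delta .
\]
Since $1-r^2\ge(K-1)\Delta$, we can fix $K$ so that, for large $N$, $\E[J_1\psi(x_1)]\ge(1-C\Delta)\psi(x)$. This holds trivially for $|x|>1$ as well. Iterating gives $\E[J_1\cdots J_h]\ge(1-C\Delta)^h\psi(x)$, which proves the bound on $\Lambda_\theta(1)$.

Integrating over $x\in[-1,1]$ shows that the means of $x_h$ started from $1$ and from $-1$ differ by at least $(1-C\Delta)^h$. Since $|x_h|\le2\log N$, we conclude that $\beta_\theta(h)\ge(1-C\Delta)^h/(4\log N)$.
\end{proof}

\appendix

\section{Approximate Dilation of the Sigmoid Derivative}\label{S:app}

\begin{proof}[Proof of Lemma \ref{L:dilation}]
Since $\sigma'$ is even, we may assume that $z$ is supported on $I=[x_0,x_0+\ell]$ with $x_0\ge0$. Its density lies between $1/(e\ell)$ and $e/\ell$. We have $\sigma''=-\rho\sigma'$, where $\rho(x)=\tanh(x/2)$. Put $D_*=\sigma'(x_0)$ and $\rho_*=\rho(x_0+\ell)$. On $[0,\infty)$ the function $\rho$ is increasing and concave, with values in $[0,1]$ and $\rho(1)>1/3$. Therefore
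\[
D_*/e\le D\le D_*,\qquad\rho_*\ge\ell/3,\qquad\rho(x_0+s\ell)\ge s\rho_*\quad(0\le s\le1).
\]

The oscillation of $\sigma'$ on $I$ is at most $D_*\rho_*\ell$. With probability at least $(3e)^{-2}$, $z$ lies in the first third of $I$ and its independent copy lies in the last third. In that case $D-D'\ge D_*\rho_*\ell/(9e)$. Hence $\gamma\ge cD_*\rho_*\ell$. This gives $\gamma\ge cD_*\ell^2$ and $\Var D\le C\gamma^2$. Also $\Var D=\frac12\E(D-D')^2\ge\gamma^2/2$.

Let $r=c_2\ell^4$, with a small universal constant $c_2$. Let $\chi:I\to[0,1]$ vanish within distance $r\ell$ of the endpoints, equal $1$ at distance at least $2r\ell$ from them, and be linear in between. Define
\[
\lambda=\frac{\E D}{\E[\chi(z)D]},\qquad\hat D=\lambda\chi(z)D .
\]
Then $\E\hat D=\E D$. Since $\PP(\chi(z)<1)\le4er$, we have $1\le\lambda\le1+Cr$ and $\|\hat D-D\|_2\le CD_*\sqrt r$. The last quantity is at most $\gamma/8$ if $c_2$ is small enough.

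Finally, put $\psi=-\lambda\chi/\rho$ and $\Xi=\psi(z)\Phi'(z)-\psi'(z)$. On the support of $\chi$ we have $\rho\ge r\ell/3$. So $|\psi|\le C/(r\ell)$ and $|\psi'|\le C/(r\ell)^2$, which gives $|\Xi|\le C\ell^{-10}$. The function $\psi$ is Lipschitz and vanishes near the endpoints of $I$. For Lipschitz $f$, integration by parts yields
\[
\E[\Xi f(D)]=\E[\psi(z)\sigma''(z)f'(D)]=\E[\hat Df'(D)] .
\]
Taking $f=1$ shows that $\E\,\Xi=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{WP} Williams RJ, Peng J. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. Neural Computation. 1990;2(4):490-501.

\bibitem{RF} Robinson AJ, Fallside F. The utility driven dynamic error propagation network. Technical report, Cambridge University Engineering Department; 1987.

\bibitem{WZ} Williams RJ, Zipser D. A learning algorithm for continually running fully recurrent neural networks. Neural Computation. 1989;1(2):270-80.

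\bibitem{TO} Tallec C, Ollivier Y. Unbiased online recurrent optimization. In: ICLR; 2018.

\bibitem{Benzing} Benzing F, Gauy MM, Mujika A, Martinsson A, Steger A. Optimal Kronecker-sum approximation of real time recurrent learning. In: ICML; 2019.

\bibitem{LSS} Lam SCH, Sirignano J, Spiliopoulos K. Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks. arXiv:2501.08040. 2025.

\bibitem{MO} Mass\'e PY, Ollivier Y. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645. 2020.

\bibitem{Aicher} Aicher C, Foti NJ, Fox EB. Adaptively truncating backpropagation through time to control gradient bias. In: UAI; 2019.

\bibitem{Hochreiter} Hochreiter S. Untersuchungen zu dynamischen neuronalen Netzen. Diploma thesis, TU M\"unchen; 1991.

\bibitem{BSF} Bengio Y, Simard P, Frasconi P. Learning long-term dependencies with gradient descent is difficult. IEEE Transactions on Neural Networks. 1994;5(2):157-66.

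\bibitem{Pascanu} Pascanu R, Mikolov T, Bengio Y. On the difficulty of training recurrent neural networks. In: ICML; 2013.

\bibitem{Mikhaeil} Mikhaeil JM, Monfared Z, Durstewitz D. On the difficulty of learning chaotic dynamics with RNNs. In: NeurIPS; 2022.

\bibitem{Metz} Metz L, Freeman CD, Schoenholz SS, Kachman T. Gradients are not all you need. arXiv:2111.05803. 2021.

\bibitem{Arjovsky} Arjovsky M, Shah A, Bengio Y. Unitary evolution recurrent neural networks. In: ICML; 2016.

\bibitem{Engelken} Engelken R. Gradient flossing: improving gradient descent through dynamic control of Jacobians. In: NeurIPS; 2023.

\bibitem{HN} Hanin B, Nica M. Products of many large random matrices and gradients in deep neural networks. Communications in Mathematical Physics. 2020;376:287-322.

\bibitem{AJLR} Assaraf R, Jourdain B, Leli\`evre T, Roux R. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348. 2015.

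\bibitem{Livi} Livi L. Learnability window in gated recurrent neural networks. arXiv:2512.05790. 2025.

\bibitem{AFGQ} Atnip J, Froyland G, Gonz\'alez-Tokman C, Quas A. Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181. 2023.

\bibitem{MW} Mermin ND, Wagner H. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Physical Review Letters. 1966;17:1133-6.

\bibitem{Schenker} Schenker J. Eigenvector localization for random band matrices with power law band width. Communications in Mathematical Physics. 2009;290:1065-97.

\bibitem{Arnold} Arnold L. A formula connecting sample and moment stability of linear stochastic systems. SIAM Journal on Applied Mathematics. 1984;44(4):793-802.

\bibitem{Zucchet} Zucchet N, Meier R, Schug S, Mujika A, Sacramento J. Online learning of long-range dependencies. In: NeurIPS; 2023.

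\bibitem{Irie} Irie K, Gopalakrishnan A, Schmidhuber J. Exploring the promise and limits of real-time recurrent learning. In: ICLR; 2024.

\bibitem{BB} Baxter J, Bartlett PL. Infinite-horizon policy-gradient estimation. Journal of Artificial Intelligence Research. 2001;15:319-50.

\bibitem{Kesten} Kesten H. Random difference equations and renewal theory for products of random matrices. Acta Mathematica. 1973;131:207-48.

\bibitem{Seung} Seung HS. How the brain keeps the eyes still. Proceedings of the National Academy of Sciences. 1996;93:13339-44.

\bibitem{BF} Burak Y, Fiete IR. Fundamental limits on persistent activity in networks of noisy neurons. Proceedings of the National Academy of Sciences. 2012;109:17645-50.

\end{thebibliography}
\end{document}
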